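\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.75in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\renewcommand{\d}{\mathrm{d}}

\begin{document}
\title{Optimal coupling of the KMK transform of Jack--Plancherel measures\\ with Gaussian $\beta$-ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu_\lambda$ be the Kerov--Markov--Krein transform, or transition measure, of a Jack--Plancherel random partition of $n$. For every fixed Jack parameter $\alpha>0$ and every fixed $\beta>0$, we couple $\lambda$ with the Gaussian $\beta$-ensemble of size $N=\lceil\sqrt{2n/\beta}\,\rceil$. At each point of the real line, the distribution functions of $\mu_\lambda$ and of the empirical measure on eigenvalues then differ by $O(1/N)$, with Gaussian tails. This is smaller than the bulk fluctuations of either function. With high probability the Kolmogorov distance between the two measures is $O(\sqrt{\log n/n})$, and no coupling achieves a smaller order. We deduce a pointwise central limit theorem for $\mu_\lambda$ in the bulk, and we show that its Kolmogorov distance from the semicircle law is asymptotic in probability to $\log n/(2\pi\sqrt n)$.
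\end{abstract}

\section{Introduction}

Many limit theorems for random matrices have counterparts for random partitions. The basic models on the two sides are the Gaussian $\beta$-ensemble and the Jack--Plancherel measure:
\begin{alignat}{2}
\d\PP(x)&=Z_N^{-1}\prod_{i<j}|x_i-x_j|^\beta\prod_{i=1}^N e^{-\beta Nx_i^2/4}\,\d x_i, &\qquad\qquad&\text{G$\beta$E}(N)\\
\PP_n(\lambda)&=\frac{\alpha^n\,n!}{\prod_{\square\in\lambda}(\alpha a_\square+l_\square+1)(\alpha a_\square+l_\square+\alpha)}. &&\text{JP}_\alpha(n)
\end{alignat}
Here $\lambda$ is a partition of $n$, and $a_\square,l_\square$ are the arm and leg lengths of a box. The case $\beta=2$ is the GUE, and $\alpha=1$ is the Plancherel measure. We write $L_N=\frac1N\sum_i\delta_{x_i}$ for the empirical measure on eigenvalues.

Put $\epsilon_1=\sqrt{\alpha/n}$ and $\epsilon_2=-1/\sqrt{\alpha n}$, and draw $\lambda$ using boxes spanned by $(\epsilon_1,\epsilon_1)$ along the rows and $(\epsilon_2,|\epsilon_2|)$ along the columns. The upper boundary of the diagram is the graph of the profile $\omega_\lambda$, which has slopes $\pm1$ and equals $|x|$ for large $|x|$. The Kerov--Markov--Krein (KMK) transform is the centered probability measure $\mu_\lambda$ given by
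\begin{equation}\label{KMK}
G_\lambda(z)=\int\frac{\d\mu_\lambda(x)}{z-x}=\frac{\prod_{\text{local maxima }y}(z-y)}{\prod_{\text{local minima }x}(z-x)}.
\end{equation}
Both $L_N$ and $\mu_\lambda$ converge to the semicircle law $\sigma$ on $[-2,2]$. The profile converges to the limit shape $\Omega$, where $\Omega'(x)=\frac2\pi\arcsin\frac x2$ on $[-2,2]$ and $\Omega(x)=|x|$ elsewhere \cite{Ke93,DF}.

The resemblance between $\mu_\lambda$ and $L_N$ goes beyond their common limit. Ivanov and Olshanski \cite{IO} found that their polynomial statistics obey similar, though different, central limit theorems. Okounkov \cite{Ok} matched high moments at the edge. Waters \cite{Wa}, starting from Moll's expansion \cite{Mo}, compared their moments to all orders in $1/n$.\footnote{We do not use the formulas of \cite{Wa}. They retain only two diagonals of the Nazarov--Sklyanin matrix, and this omits some terms. For example, they give $8$ for the coefficient of $n^{-1}$ in the Poissonized sixth moment, while counting words in star transpositions gives $10$.}
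The question behind that comparison is how closely $\mu_\lambda$ imitates the spectrum of a Gaussian matrix. Our main theorem says that it can be realized as such a spectrum, with an error of boundedly many eigenvalues at each point. We write $F_\rho$ for the distribution function of a measure $\rho$, and $d_K(\rho,\rho')=\sup_x|F_\rho(x)-F_{\rho'}(x)|$. Throughout, $\alpha,\beta>0$ are fixed, and the constants $c,C>0$ depend only on them.

\begin{theorem}\label{main}
Let $n\geq1$ and $N=\lceil\sqrt{2n/\beta}\,\rceil$. There is a coupling of $\mathrm{JP}_\alpha(n)$ with $\mathrm{G}\beta\mathrm{E}(N)$ such that for all $x\in\mathbb R$ and $u>0$,
\begin{align}
\PP\big(\sqrt n\,|F_{\mu_\lambda}(x)-F_{L_N}(x)|>u\big)&\leq Ce^{-cu^2},\label{pointwise}\\
\PP\big(\sqrt n\,d_K(\mu_\lambda,L_N)>u\big)&\leq C\sqrt n\,e^{-cu^2}.\label{uniform}
\end{align}
The same holds for the Poissonized measure, in which $|\lambda|$ is Poisson with mean $n$.
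\end{theorem}

In particular, a Plancherel partition of $N^2$ corresponds to an $N\times N$ GUE matrix. The theorem makes no assertion about statistics finer than the level spacing, which is why $\alpha$ and $\beta$ need not be related. The order $\sqrt{\log n/n}$ given by (\ref{uniform}) cannot be improved:

\begin{theorem}\label{atom}
With $\mathrm{JP}_\alpha(n)$ probability tending to one, the largest atom of $\mu_\lambda$ has mass between $c\sqrt{\log n/n}$ and $C\sqrt{\log n/n}$. Consequently, for $N$ as above and every sequence of couplings, $d_K(\mu_\lambda,L_N)\geq \frac c3\sqrt{\log n/n}$ with probability tending to one.
\end{theorem}

We obtain the coupling by comparing both models with one Gaussian series. In the \emph{partition case} put $h=n^{-1/2}$ and $\mu=\mu_\lambda$. In the \emph{matrix case} put $h=\sqrt{2/\beta}/N$ and $\mu=L_N$.

\begin{theorem}\label{gauss}
Let $\Delta=(F_\sigma-F_\mu)/h$ in either case, or let $\Delta=(\omega_\lambda-\Omega)/(2h)$ in the partition case. Then $\Delta$ can be coupled with independent standard Gaussians $\xi_1,\xi_2,\ldots$ so that for all $p\geq2$ and $\theta\in[0,\pi]$,
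\[
\bigg\|\Delta(2\cos\theta)-\frac1\pi\sum_{1\leq k\leq \sin^2\theta/(h\sqrt p)}\frac{\xi_k}{\sqrt k}\sin k\theta\bigg\|_{L^p}\leq C\sqrt p .
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $\lambda$ have law $\mathrm{JP}_\alpha(n)$, and let $n\to\infty$. For fixed distinct $x_1,\ldots,x_r\in(-2,2)$, the variables $2\pi\sqrt{n/\log n}\,(F_{\mu_\lambda}(x_j)-F_\sigma(x_j))$ converge jointly in law to independent standard Gaussians. Moreover,
\[
\frac{\sqrt n}{\log n}\,d_K(\mu_\lambda,\sigma)\longrightarrow\frac1{2\pi}\qquad\text{in probability.}
\]
\end{corollary}

The central limit theorems for partitions in \cite{IO,DF,Mo,CDM} concern polynomial test functions. A pointwise one is known for the profile when $\alpha=1$ \cite{BS}, and rigidity up to a small power of the size is known for discrete $\beta$-ensembles \cite{GH}. Passing from the profile to $\mu_\lambda$ is a nonlinear and nonlocal operation. \'Sniady \cite{Sn} estimated its modulus of continuity, motivated by the study of Schensted insertion in \cite{MS}, which requires the rate $o(n^{-1/4})$ for $F_{\mu_\lambda}$. To our knowledge theorems \ref{main} and \ref{atom} and corollary \ref{cor} are new even for $\alpha=1$.

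The proof runs as follows. Sections \ref{GUEsection}--\ref{edgeSection} derive a loop equation and an optimal local law for each model. In section \ref{noiseSection} we add Gaussian noise to the Fourier coefficients of a height function and write the loop equation conditionally on the result. This shows that a certain flow, which carries the coefficients to independent Gaussians, moves them very little (section \ref{flowSection}). Finally, the linearized KMK transform at the semicircle essentially shifts the Fourier modes by one place (section \ref{proofSection}). A shift preserves the law of a Gaussian sequence, and this is why $\mu_\lambda$ imitates a spectrum.

\section{Counting function and loop equation for G$\beta$E}\label{GUEsection}

We first recall what is known for matrices. Gustavsson \cite{Gu} proved the pointwise central limit theorem for the GUE. Bourgade, Mody and Pain \cite{BMP} extended it to all $\beta$ by means of a local law with Gaussian tails. Lambert and Paquette \cite{LP} used the tridiagonal model to obtain strong approximations of the characteristic polynomial, and Stein's method was applied to linear statistics in \cite{LLW}. For corollary \ref{cor} we will need the following result of Claeys, Fahs, Lambert and Webb \cite[Theorem 1.3]{CFLW}:
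\begin{equation}\label{CFLW}
\frac{N}{\log N}\,d_K(L_N,\sigma)\longrightarrow\frac1\pi\quad\text{in probability, when }\beta=2.
\end{equation}

Write $z=E+i\eta$ with $\eta>0$. Let $G_\rho(z)=\int(z-x)^{-1}\d\rho(x)$, and put
\[
G=G_\mu,\qquad m=G_\sigma,\qquad D=m-1/m=-\sqrt{z^2-4}.
\]
Then $m+1/m=z$, $|m|<1$, $m'=m/D$ and $\max(\eta,|\im m|)\leq|D|$. On the region $\cD=\{|E|\leq2+2\eta\}$ we have $\im(1/m)\asymp|D|$. For every probability measure $\rho$,
\begin{equation}\label{harnack}
|G_\rho'|\leq\int\frac{\d\rho(x)}{|z-x|^2}=\frac{|\im G_\rho|}{\eta}\leq\frac{|G_\rho|}{\eta}.
\end{equation}

In the matrix case define
\[
H=\frac{F_\sigma-F_\mu}{h},\qquad A=G-m,\qquad P=G^2-zG+1,\qquad Q=P+\frac{1-2/\beta}{N}\,G',\qquad \cR=0.
\]
Integration by parts gives the loop equation \cite{Jo}
\begin{equation}\label{loopM}
\E[Q(z)F]=-h^2\,\E\sum_i\frac{\partial_iF}{z-x_i}
\end{equation}
for locally Lipschitz functions $F(x_1,\ldots,x_N)$ whose gradient has polynomial growth.

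We use the following conventions in both cases. We always have $p\geq2$ and
\[
t=h\sqrt p,\qquad\text{and}\qquad Y=O_p(a)\ \text{ means }\ \|Y\|_{L^p}\leq Ca.
\]
Through section \ref{flowSection} we assume $t\leq t_0$ for a small constant $t_0$. Such estimates can be multiplied by H\"older's inequality, since replacing $p$ by a bounded multiple only changes $C$ and $t_0$. By Minkowski's inequality they can be integrated, and in particular inserted in Cauchy's formula. We write $\rho(f)=\int f\,\d\rho$.

\section{Kerov's growth process}

In this section diagrams of every size are drawn with the same $\epsilon_1,\epsilon_2$. Put $\epsilon=\epsilon_1+\epsilon_2$, and note that $\epsilon_1\epsilon_2=-h^2$. Adding a box at a local minimum $y$ raises $\omega_\lambda/2$ by a nonnegative function of integral $h^2$, supported on $[y+\epsilon_2,y+\epsilon_1]$. It multiplies $G_\lambda(z)$ by
\begin{equation}\label{addbox}
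1+\frac{h^2}{(z-y-\epsilon_1)(z-y-\epsilon_2)}=\Big(1-\frac{h^2}{(z-y)(z-y-\epsilon)}\Big)^{-1}.
\end{equation}
We use two facts due to Kerov \cite{Ke00}. First, the Markov chain which starts at the empty diagram and adds to $\lambda$ a box at a point sampled from $\mu_\lambda$ has law $\PP_j$ at time $j$. Second, given its state $\lambda$ at time $j$, the abscissa of the top vertex of the last box has the law with Cauchy transform
\begin{equation}\label{cotrans}
\frac{z-1/G_\lambda(z)}{jh^2}.
\end{equation}

Let $\lambda^-$ and $\lambda=\lambda^-+x$ be the states at times $n-1$ and $n$, where $x$ is the minimum at which the box is added. Let $\mu^-=\mu_{\lambda^-}$, and let $\nu$ be the law of $x$ given $\lambda$. Thus $G_\nu(z)=z+\epsilon-1/G(z+\epsilon)$. Given $\lambda^-$, sample a second point $x'$ independently from $\mu^-$, and put $\lambda'=\lambda^-+x'$. Then $x$ and $x'$ are exchangeable given $\lambda^-$. Exchangeable pairs for Jack measures were introduced by Fulman \cite{Fu}.

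In the partition case define
\[
H=\frac{\omega_\lambda-\Omega}{2h},\qquad A=\log\frac Gm,\qquad P=G+\frac1G-z,\qquad Q=G(z)+\frac1{G(z+\epsilon)}-z-\epsilon,
\]
and $\cR=\E[G-G_{\mu^-}\mid\lambda]$. Since $Q=G-G_\nu$,
\begin{equation}\label{loopP}
\E\Big[\frac1{z-x'}-\frac1{z-x}\,\Big|\,\lambda\Big]=Q(z)-\cR(z).
\end{equation}
This is our loop equation. It is a fixed size relative of the Nekrasov equations used in \cite{BGG}.

The notation has been chosen so that in both cases
\begin{equation}\label{AH}
A(z)=h\int\frac{H(y)\,\d y}{(z-y)^2}.
\end{equation}
For partitions this follows from $\log(zG_\lambda)=\frac12\int(\omega_\lambda(y)-|y|)(z-y)^{-2}\d y$ and the same identity for $m$ and $\Omega$ \cite{Ke93}. In both cases $|H|\leq1/h$, and $|H|$ is nonincreasing as one moves away from $[-2,2]$.

For a function $W$ of the configuration, define
\begin{alignat*}{3}
\nabla_{x_i}W&=N\partial_iW,&\qquad\langle|\nabla W|\rangle&=\textstyle\int|\nabla_yW|\,\d\mu(y)&\qquad&\text{(matrices)},\\
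\nabla_yW&=h^{-2}\big(W(\lambda^-+y)-W(\lambda^-)\big),&\qquad\langle|\nabla W|\rangle&=\E\big[|\nabla_xW|+|\nabla_{x'}W|\;\big|\;\lambda\big]&&\text{(partitions)}.
\end{alignat*}
The next lemma is a form of Chatterjee's moment inequality \cite{Ch}.

\begin{lemma}\label{stein}
Let $\gamma$ be a complex multiple of a point mass in the upper half plane, or the measure $\d z/D(z)$ on a vertical ray there. Put $W=\im\int Q\,\d\gamma$ and $f(y)=\im\int(z-y)^{-1}\d\gamma(z)$. Then
\[
\|W\|_p\leq\Big\|\int|\cR|\,\d|\gamma|\Big\|_p+t\Big(2\|f\|_\infty\,\big\|\langle|\nabla W|\rangle\big\|_{p/2}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $F=W|W|^{p-2}$. In the partition case, exchangeability gives
\[
\big|\E[(f(x')-f(x))F(\lambda)]\big|=\tfrac12\big|\E[(f(x')-f(x))(F(\lambda)-F(\lambda'))]\big|
\leq2p\|f\|_\infty\E\big[|W(\lambda)-W(\lambda')|\,|W(\lambda)|^{p-2}\big].
\]
By (\ref{loopP}) it follows that
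\[
\E|W|^p\leq\E\Big[|W|^{p-1}\int|\cR|\,\d|\gamma|\Big]+2t^2\|f\|_\infty\E\big[\langle|\nabla W|\rangle|W|^{p-2}\big].
\]
In the matrix case this inequality follows directly from (\ref{loopM}). Now apply H\"older's inequality.
\end{proof}

\section{The local semicircle law}

In the matrix case let $\Lambda=|G-m|$ and $\cM=\{\mu\}$. In the partition case let $\Lambda=|G-m|+|1/G-1/m|$, and let $\cM$ consist of $\mu$, $\nu$ and all the measures $\mu^-$ obtained by removing one box from $\lambda$. Put $I(z)=\max_{\rho\in\cM}|\im G_\rho(z)|$. For matrices the following local law is essentially that of \cite{BMP}.

\begin{lemma}\label{local}
For $z\in\cD$,
\begin{equation}\label{LL}
\Lambda+|A|+\max_{\rho\in\cM}|G_\rho-m|=O_p(t/\eta).
\end{equation}
There is a real constant $c_h=O(h)$ such that for $|E|\leq2$ and $\eta\geq Ct$,
\begin{equation}\label{lin}
Q=DA+c_hm'+O_p(t^2/\eta^2),\qquad\cR=O_p(t^2/\eta^2).
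\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\eta\geq Ch$, and let $B=|D|+\Lambda+h/\eta$. We claim that
\begin{equation}\label{basic}
|Q-P|+|\cR|\leq\frac{ChI}\eta,\qquad I\leq \min\Big(CB,\frac1\eta\Big),\qquad
\nabla_yQ=\frac{D+O(\Lambda+h/\eta+h)}{(z-y)^2}.
\end{equation}
For matrices this follows from (\ref{harnack}) and $\nabla_yP=(2G-z)/(z-y)^2$. For partitions we have
\[
Q-P=G_\nu(z-\epsilon)-G_\nu(z),\qquad G_\nu(z-\epsilon)-m=\frac1m-\frac1G,\qquad G-G_{\mu^-}=\frac{h^2G}{(z-x)(z-x-\epsilon)}.
\]
These identities give the first two claims, since $|G|\leq\min(1+\Lambda,1/\eta)$. By (\ref{addbox}),
\[
\nabla_yQ=\frac{G_{\mu^-}(z)}{(z-y-\epsilon_1)(z-y-\epsilon_2)}-\frac{1/G_{\mu^-}(z+\epsilon)}{(z-y)(z-y+\epsilon)}.
\]
By (\ref{harnack}) and (\ref{addbox}), both $G_{\mu^-}(z)$ and $G_{\mu^-}(z+\epsilon)$ equal $G(z)(1+O(h/\eta))$. This gives the third claim.

It follows that $\langle|\nabla Q|\rangle\leq CBI/\eta$. Lemma \ref{stein}, applied to the real and imaginary parts of $Q(z)$, now yields
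\begin{equation}\label{Pbound}
\|P\|_p\leq C(t/\eta)\,\|BI\|_{p/2}^{1/2}.
\end{equation}
Note that $P=(G-m)(G-1/m)$ for matrices, and $P=(G-m)(G-1/m)/G$ for partitions.

If $\eta\geq2$, then $|G|,|m|\leq\frac12$, and for partitions $|1/G-1/m|\leq1$. Hence $BI\leq C$ and $\Lambda\leq C|P|$, which gives $\Lambda=O_p(t/\eta)$.

If $\eta\leq2$, then $|m|\asymp1$. Since $\im G<0$, we have $|G-1/m|\geq\im(1/m)\geq c|D|$, and therefore $|G-1/m|\geq c(|G-m|+|D|)$. Considering separately $|G|<|m|/2$, $|G|>2/|m|$ and the remaining range, we find $|P|\geq c\Lambda\min(1,\Lambda+|D|)$. Thus
\[
\Lambda\leq C(|P|+|P|^{1/2}),\qquad\Lambda\leq C|P|/|D|.
\]
Put $a=t/\eta$. By (\ref{Pbound}), $\|P\|_p\leq Ca(|D|+a+\|\Lambda\|_p)$. If $a$ is less than a small constant, the first inequality gives $\|\Lambda\|_p\leq C(|D|+a)$. This proves $\Lambda=O_p(a)$ when $|D|\leq a$. When $|D|>a$, the second inequality proves it.

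We have shown $\Lambda=O_p(t/\eta)$ for $\eta\geq C_1t$, where $C_1$ is a constant. In this range $I=O_p(1)$, so the identities above also give the bound on $G_\rho-m$. For $\eta<C_1t$, (\ref{harnack}) shows that $|G_\rho|^{\pm1}$ is at most $C_1t/\eta$ times its value at $E+iC_1t$. Finally $|A|\leq C\Lambda$ in all cases, which completes the proof of (\ref{LL}).

For (\ref{lin}), observe that $P=DA+O(\Lambda^2)$. For partitions this follows from $P=m(e^A-1)+m^{-1}(e^{-A}-1)$, using $|A|\leq C|m|\Lambda$ when $\eta\geq2$. By (\ref{LL}) and Cauchy's formula, replacing $G$ by $m$ in $Q-P$ costs $O_p(ht/\eta^2)$. The result of this replacement is $c_hm'+O(h^2/\eta^2)$. Lastly $|\cR|\leq C(1+\Lambda)h^2/\eta^2$.
\end{proof}

In particular, for $|E|\leq2$,
\begin{equation}\label{mass}
\max_{\rho\in\cM}\rho([E-\eta,E+\eta])\leq2\eta I(z)=O_p(\eta|D(z)|+t).
\end{equation}

\section{The height function and its Fourier coefficients}\label{edgeSection}

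To return to the real axis without losing a logarithm, we use a version of Pleijel's formula \cite{Pl}.

\begin{lemma}\label{smooth}
Let $\varphi$ be $F_\sigma-F_\rho$ with $\rho\in\cM$, or $(\omega_\lambda-\Omega)/2$. Put $a(z)=\int\varphi(y)(z-y)^{-2}\d y$. For $|E|\leq2$ and $\eta\leq1$,
\[
\Big|\varphi(E)+\frac1\pi\im\int\frac{\varphi(y)\,\d y}{z-y}\Big|\leq C\eta\,(|a(z)|+|D(z)|)=O_p(t+\eta|D(z)|).
\]
\end{lemma}

\begin{proof}
Put $u=(y-E)/\eta$. The expression inside the absolute value on the left is the integral against $\d\varphi(y)$ of
\[
\mathbf 1_{u\leq0}-\frac12+\frac{\arctan u}\pi=-\frac{u}{\pi(1+u^2)}+O\Big(\frac1{1+u^2}\Big).
\]
Also $\eta a(z)=\int\frac{u+i}{1+u^2}\d\varphi$. If $\pm\d\varphi$ is a difference $\rho_1-\rho_0$ of positive measures, the left hand side is therefore at most $C\eta|a|+C\int(1+u^2)^{-1}\d\rho_0$. For distribution functions take $\rho_0=\sigma$, and the last integral is $\eta|\im m|$. For the profile take $\d\rho_0=\frac12(1\mp\Omega')\d y$, and it is $\eta|\arg m|$ or $\eta(\pi-|\arg m|)$. The smaller of these is at most $C\eta|D|$. The final estimate is (\ref{LL}), since $a$ is $G_\rho-m$ or $A$.
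\end{proof}

\begin{lemma}\label{edge}
$H(\pm2)=O_p(\sqrt p)$.
\end{lemma}

\begin{proof}
We treat the right edge; the left one is the same. Let $\eta_0=t^{2/3}$ and $z_0=2+i\eta_0$, and let $\Gamma$ be the vertical ray above $z_0$. On $\Gamma$ we have $|D|\asymp\sqrt{\eta(1+\eta)}$, and (\ref{LL}) gives $I=O_p(\min(\sqrt\eta,1/\eta))$. Apply lemma \ref{stein} to $W=\im\int_\Gamma Q\,\d z/D$. Here $\|f\|_\infty\leq C\eta_0^{-1/2}$. By (\ref{basic}) the main term of $\nabla_yW$ is $\im(z_0-y)^{-1}$, so
\[
\langle|\nabla W|\rangle\leq2I(z_0)+C\int_{\eta_0}^\infty\frac{(\Lambda+h/\eta+h)I}{|D|\,\eta}\,\d\eta=O_p(\sqrt{\eta_0}+t/\eta_0)=O_p(\sqrt{\eta_0}).
\]
Since $\int_{\eta_0}^\infty t^2\eta^{-5/2}\d\eta\leq Ct$, we obtain $W=O_p(t)$. Next, a primitive of $m'/D$ is $\frac12\log(1-m^2)$, whose imaginary part is bounded. Hence (\ref{lin}) and (\ref{AH}) give
\[
h\im\int\frac{H(y)\,\d y}{z_0-y}=\im\int_\Gamma A\,\d z=W+O_p(t)=O_p(t).
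\]
Lemma \ref{smooth} at $z_0$ finishes the proof.
\end{proof}

Split the integral (\ref{AH}) as $A=A_-+A_0+A_+$, according to $y<-2$, $|y|\leq2$ and $y>2$. By the monotonicity of $|H|$,
\begin{equation}\label{outer}
|A_\pm(z)|\leq\frac{Ch|H(\pm2)|}{|z\mp2|}=O_p\Big(\frac{t}{|z\mp2|}\Big),\qquad|E|\leq2.
\end{equation}
Thus $A_0=O_p(t/\eta)$ for $|E|\leq2$. In the half plane $\re z>2$ the function $(z-2)A_0(z)$ is bounded and analytic. It is therefore the Poisson integral of its boundary values, and so is $O_p(t)$. Arguing in the same way on the left, we obtain
\begin{equation}\label{A0}
A_0(z)=O_p\big(t/\operatorname{dist}(z,[-2,2])\big)\qquad\text{for all }z\notin[-2,2].
\end{equation}

Let $U_{k-1}(2\cos\theta)=\sin k\theta/\sin\theta$. These polynomials are orthonormal for $\sigma$, and $\sum_{k\geq1}U_{k-1}(y)w^k=(z-y)^{-1}$ when $|y|\leq2$ and $w=m(z)$. Define the coefficients
\[
X_k=\sqrt k\int_{-2}^2H(y)U_{k-1}(y)\,\d y,
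\]
which satisfy $|X_k|\leq C\sqrt k/h$. For any sequence $Y$ put $S_Y(w)=\sum_{k\geq1}\sqrt k\,Y_kw^k$. Since $w\partial_w=D\partial_z$,
\begin{equation}\label{SX}
\int_{-2}^2\frac{H(y)\,\d y}{z-y}=\sum_{k\geq1}\frac{X_k}{\sqrt k}w^k,\qquad S_X(w)=-\frac{D(z)A_0(z)}h.
\end{equation}
If $|w|=e^{-\delta}$ with $\delta\leq1$, then $\operatorname{dist}(z,[-2,2])\geq c\delta|D|$. So (\ref{A0}) and Cauchy's formula give, for all $\delta>0$,
\begin{equation}\label{bloch}
S_X(w)=O_p(\sqrt p/\delta),\qquad wS_X'(w)=O_p(\sqrt p/\delta^2).
\end{equation}

\section{Loop equations after adding noise}\label{noiseSection}

Fix an integer $K$, and let $Z_1,\ldots,Z_K$ be independent standard Gaussians, independent of everything else. For $s>0$ and $k\leq K$ put
\[
X_k^s=e^{-ks}X_k+\sqrt{1-e^{-2ks}}\,Z_k,\qquad a_k=(e^{2ks}-1)^{-1/2}.
\]
Thus the fine scales are forgotten first. The derivative in $s$ is $\dot X^s_k=ke^{-ks}(a_kZ_k-X_k)$. For $|w|=e^{-\delta}$, put $\zeta=e^{-s}w$ and $d=\delta+s$. Then
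\[
S_{\dot X^s}(w)=\zeta T'(\zeta),\qquad\text{where}\quad T(\zeta)=\sum_{k\leq K}\sqrt k\,(a_kZ_k-X_k)\zeta^k.
\]
Restoring the terms $X_k$ with $k>K$ changes $\zeta T'$ by at most $Ch^{-1}\sum_{k>K}k^2e^{-kd}$. For fixed $h$ and $w$, the integral of this bound over $s>0$ tends to zero as $K\to\infty$. We denote such errors by $o_K$. From (\ref{bloch}) and the inequality $ka_k^2\leq e^{-ks}/(2s)$ we get
\begin{equation}\label{trivial}
\|\zeta T'(\zeta)\|_p\leq C\sqrt p\,s^{-1/2}d^{-3/2}+o_K.
\end{equation}

The main estimate of the paper is that conditioning on $X^s$ improves this bound. For $\zeta=e^{-d-i\theta}$ with $0<\theta<\pi$, define
\[
\kappa=\sin\theta,\qquad\tau=\tau(\zeta)=\frac d\kappa+\frac t{d\kappa^2}.
\]
This parameter is small when the scale of $\zeta$ is well above the level spacing and well below the distance to the edge.

\begin{proposition}\label{score}
If $\tau$ is less than a small constant and $0<s\leq d$, then
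\[
\big\|\E[\zeta T'(\zeta)\mid X^s]\big\|_p\leq C\sqrt p\,s^{-2}\tau^{1/3}+o_K.
\]
\end{proposition}

\begin{proof}
Let $z=\zeta+1/\zeta=E+i\eta$. Then
\[
\eta\asymp d\kappa,\qquad 4-E^2\asymp\kappa^2,\qquad|D|\asymp\kappa,\qquad t\leq\tau d\kappa^2,\qquad d\leq\tau\kappa.
\]
Define
\[
g(y)=\mathbf 1_{|y|<2}\sum_{k\leq K}\sqrt k\,a_kZ_kU_{k-1}(y),\qquad\phi(y)=-\frac{\eta}{(z-y)^2},\qquad\cE=\frac d{s^2}.
\]
By (\ref{SX}) and orthonormality, $\zeta T'=(D/\eta)\,\Xi+o_K$, where
\[
\Xi=h^{-1}\eta\,(DA_0)'(z)+\sigma(\phi g).
\]
Since $|D|/\eta\asymp1/d$, it suffices to prove that
\begin{equation}\label{goal}
\E[\Xi\mid X^s]=O_p(\sqrt p\,\tau^{1/3}\cE).
\end{equation}

\emph{Step 1: the conditional loop equations.} Conditioning on $X^s$ reweights the law of the configuration by $e^V$, where
\[
V=-\frac12\sum_{k\leq K}\frac{(X_k^s-e^{-ks}X_k)^2}{1-e^{-2ks}}
\]
is regarded as a function of the configuration with $X^s$ held fixed. In the matrix case $\partial_iV=g(x_i)/(Nh)$. Applying (\ref{loopM}) to $F=e^V$ and differentiating in $z$ gives
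\begin{equation}\label{condM}
\E\big[h^{-1}\eta Q'+\mu(\phi g)\mid X^s\big]=0.
\end{equation}

In the partition case let $b_y\in\mathbb R^K$ have coordinates $a_k(X_k(\lambda^-+y)-X_k(\lambda^-))$. It depends only on $y$, and $Z\cdot b_y=h\bar g(y)$, where $\bar g(y)$ is a weighted average of $g$ over $[y+\epsilon_2,y+\epsilon_1]$. We have
\[
u:=V(\lambda)-V(\lambda^-)=Z\cdot b_x+\tfrac12|b_x|^2,\qquad
u':=V(\lambda')-V(\lambda^-)=(Z+b_x)\cdot b_{x'}-\tfrac12|b_{x'}|^2.
\]
Put $\chi=e^{-u}\mathbf 1_{|u|\leq1}\mathbf 1_{|u'|\leq1}$. Given $X^s$, the triple $(\lambda^-,x,x')$ has weight proportional to $\PP_{n-1}(\lambda^-)\mu^-(\{x\})\mu^-(\{x'\})e^{V(\lambda)}$. After multiplication by $\chi$ this weight is symmetric in $x$ and $x'$. Hence
\[
\E[(\phi(x')-\phi(x))\chi\mid X^s]=0.
\]
Let $\Theta_y=(Z\cdot b_y)^2+|b_y|^2$ and $e_y=\min(\Theta_y,\sqrt{\Theta_y})$. Then
\[
|\chi-1+h\bar g(x)|\leq C(e_x+e_{x'}).
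\]
This follows from Taylor's formula when $\Theta_x+\Theta_{x'}$ is small, and from the boundedness of $\chi$ otherwise. Using (\ref{loopP}) we conclude that
\begin{equation}\label{condP}
\E\Big[h^{-1}\eta(Q-\cR)'+\nu(\phi\bar g)-\mu^-(\phi)\bar g(x)+O\big(h^{-1}(|\phi(x)|+|\phi(x')|)(e_x+e_{x'})\big)\,\Big|\,X^s\Big]=0.
\end{equation}
In the matrix case we now set $\nu=\mu$ and $\bar g=g$. Then (\ref{condM}) is (\ref{condP}) without its last two terms.

\emph{Step 2: the first term.} On the disc of radius $\eta/2$ about $z$, (\ref{lin}) and (\ref{outer}) give
\[
h^{-1}(Q-\cR-DA_0)=O_p\big(\sqrt p\,(\kappa^{-1}+t\eta^{-2})\big)=O_p(\sqrt p\,\tau/d).
\]
By Cauchy's formula, the first terms of $\Xi$ and (\ref{condP}) differ by $O_p(\sqrt p\,\tau\cE)$.

\emph{Step 3: some weighted integrals.} Define $q(y)=s^{-2}$ on the two end intervals $|y\mp2|\leq t^{2/3}$, put $q(y)=s^{-1}(4-y^2)^{-1/2}$ between them, and put $q=0$ elsewhere. Since $ka_k^2\leq e^{-ks}/(2s)$ and $h\ll t^{2/3}$, both $g(y)$ and $\bar g(y)$ are centered Gaussians with standard deviation at most $Cq(y)$. Consequently, for fixed $y$,
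\[
h^{-1}e_y=O_p(\sqrt p\,r(y)),\qquad\text{where }r=\min(tq^2,q).
\]

Divide the support of $q$ into the two end intervals and further intervals of length comparable to $t/\sqrt{4-y^2}$. By (\ref{mass}), the maximum over $\rho\in\cM\cup\{\sigma\}$ of the mass of each piece is $O_p(t)$. Suppose that $\psi>0$ varies by a bounded factor on each piece, and let $\psi_*=\psi(2)+\psi(-2)$. Summing over the pieces gives
\[
\max_\rho\rho(\psi q)=O_p\Big(\frac1s\int_{-2}^2\psi\,\d y+\frac{t\psi_*}{s^2}\Big),\qquad
\max_\rho\rho(\psi r)=O_p\Big(\frac t{s^2}\int_{-2}^2\frac{\psi\,\d y}{\sqrt{4-y^2}}+\frac{t\psi_*}{s^2}\Big).
\]
Put $\eta_+=\tau^{-1/3}\eta$ and $J=(E-\eta_+,E+\eta_+]$. We take $\psi$ to be $1$, $|\phi|$, or $\eta/((y-E)^2+\eta_+^2)$. These functions are admissible, because pieces within $c\kappa^2$ of $E$ have length $O(\eta)$ and all pieces have length $O(\kappa^2)$. Each has $\psi_*\leq C\kappa^{-2}$, and $\int_{-2}^2|\phi|(4-y^2)^{-1/2}\d y=\pi|\im(1/D)|\leq C/\kappa$. We obtain
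\begin{equation}\label{weights}
\max_\rho\rho(q)=O_p(\cE),\qquad\max_\rho\rho(r+|\phi|r)=O_p(\tau\cE),\qquad\max_\rho\rho(|\phi|q\mathbf 1_{J^c})=O_p(\tau^{1/3}\cE).
\end{equation}
By (\ref{LL}) and Cauchy's formula we also have
\[
\max_\rho\rho(|\phi|)=O_p(1),\qquad\max_\rho|\rho(\phi)|=\eta\max_\rho|G_\rho'|=O_p(\eta/\kappa+t/\eta)=O_p(\tau).
\]
In the last two terms of (\ref{condP}), condition first on $(\lambda,Z)$ and take the $L^p$ norm in $Z$. The result is at most
\[
C\sqrt p\,\Big(\max_\rho|\rho(\phi)|\max_\rho\rho(q)+\max_\rho\rho(|\phi|r)+\max_\rho\rho(|\phi|)\max_\rho\rho(r)\Big)=O_p(\sqrt p\,\tau\cE).
\]

\emph{Step 4: the second term.} It remains to compare $\nu(\phi\bar g)$ with $\sigma(\phi g)$. By (\ref{weights}), the complement of $J$ contributes $O_p(\sqrt p\,\tau^{1/3}\cE)$ to each. Within $O(h)$ of $J$ we have $4-y^2\asymp\kappa^2$ and $|U_{k-1}'|\leq Ck/\kappa^2$, so there
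\[
g=O_p\big(\sqrt p/(s\kappa)\big),\qquad g'=O_p\big(\sqrt p/(s\kappa)^2\big).
\]
Replacing $\bar g$ by $g$ on $J$ therefore costs $O_p(\sqrt p\,h/(s\kappa)^2)=O_p(\sqrt p\,\tau\cE)$.

For $y\in J$ let $Y(y)=(\nu-\sigma)((E-\eta_+,y])$. Apply lemma \ref{smooth} at both endpoints of this interval, at height $\eta_-=\tau^{1/3}\eta$. Then integrate (\ref{LL}) along the horizontal segment between the two points. This gives
\[
Y(y)=O_p(t+\eta_-\kappa+t\eta_+/\eta_-)=O_p(\tau^{1/3}d\kappa^2).
\]
Both $\sup_J\|\phi g\|_p$ and $\int_J\|(\phi g)'\|_p\,\d y$ are at most $C\sqrt p/(s\kappa)^2$. Integrating by parts, we get $\int_J\phi g\,\d Y=O_p(\sqrt p\,\tau^{1/3}\cE)$. This completes the proof of (\ref{goal}).
\end{proof}

\section{Transport to a Gaussian sequence}\label{flowSection}

We now follow the flow associated with the interpolation $X^s$, as in Kim and Milman \cite{KM}. The idea of bounding the speed of such a flow by a Stein identity comes from \cite{LNP,Bo}. For us it is important that one flow serves for all $w$ and all $p$.

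\begin{proposition}\label{flow}
In either case, the configuration can be coupled with a sequence $\xi$ of independent standard Gaussians so that
\[
S_X(w)-S_\xi(w)=O_p\big(\sqrt p\,\delta^{-1}\tau(w)^{1/12}\big)
\]
for all $w=e^{-\delta-i\theta}$ with $\delta>0$ and $0<\theta<\pi$, and all $p\geq2$ with $t\leq t_0$.
\end{proposition}

\begin{proof}
For $y\in\mathbb R^K$ let $v(s,y)=\E[\dot X^s\mid X^s=y]$. This is a linear function of $y$ and of $\E[(X_k)_{k\leq K}\mid X^s=y]$. Since the $X_k$ are bounded, $v$ is smooth and globally Lipschitz in $y$, locally uniformly in $s>0$. The law of $X^s$ solves the continuity equation with velocity $v$. Hence the solution of
\[
\dot Y(s)=v(s,Y(s)),\qquad Y(1/K)=X^{1/K},
\]
has the law of $X^s$ at each time $s\geq1/K$. It follows that
\[
\|S_{Y(K)}(w)-S_{X^0}(w)\|_p\leq\int_0^{1/K}\|\zeta T'\|_p\,\d s+\int_{1/K}^K\big\|\E[\zeta T'\mid X^s]\big\|_p\,\d s.
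\]
Suppose that $\tau=\tau(w)$ is small, and put $M=\tau^{-1/6}$. For $s\in[\delta/M,M\delta]$ we have $\tau(\zeta)\leq2M\tau$, and we use proposition \ref{score}. For all other $s$ we use (\ref{trivial}). As $K\to\infty$, the upper limit of the right hand side is at most
\[
C\sqrt p\,\delta^{-1}\big(M^{-1/2}+M(M\tau)^{1/3}+M^{-1}\big)\leq C\sqrt p\,\delta^{-1}\tau^{1/12}.
\]
Along a subsequence, the configuration and $Y(K)$ converge jointly in law, in the product topology. The limit of $Y(K)$ is a sequence $\xi$ of independent standard Gaussians. This coupling does not depend on $p$ or $w$. The coordinates of $Y(K)$ have bounded second moments, so $S_{Y(K)}(w)$ converges jointly as well. Fatou's lemma gives the claim.

If $\tau$ is not small, the claim follows from (\ref{bloch}) and $S_\xi(w)=O_p(\sqrt p/\delta)$.
\end{proof}

\section{Coupling of the distribution functions}\label{proofSection}

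\begin{proof}[Proof of theorem \ref{gauss}]
If $t>t_0$, then $|\Delta|\leq1/h\leq C\sqrt p$ and the Gaussian sum has boundedly many terms, so any coupling satisfies the bound. Suppose that $t\leq t_0$, and use the coupling of proposition \ref{flow}. Put
\[
E=2\cos\theta,\qquad\kappa_*=\sin\theta+t^{1/3},\qquad z=E+it/\kappa_*,\qquad w=m(z)=e^{-\delta-i\theta'}.
\]
We have $|D(E+iy)|\asymp\sin\theta+\sqrt y$ for $0<y\leq1$. Together with $\im(1/m)\asymp|D|$, $\im z=2\sinh\delta\sin\theta'$ and $m'=m/D$, this gives
\begin{equation}\label{geom}
|D(z)|\asymp\sin\theta'\asymp\kappa_*,\qquad\delta\asymp|w-e^{-i\theta}|\asymp t/\kappa_*^2.
\end{equation}
For $j=0,1$ and a real sequence $Y$, define
\[
\Phi_j(Y)=-\frac1\pi\im\int_0^wS_Y(u)u^{j-1}\,\d u=-\frac1\pi\im\sum_{k\geq1}\frac{\sqrt k}{k+j}Y_kw^{k+j}.
\]
Take $j=0$ when $\Delta=H$. In the remaining case $\Delta=(F_\sigma-F_{\mu_\lambda})/h$, take $j=1$. We make three comparisons, each with error $O_p(\sqrt p)$.

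First we compare $\Delta(E)$ with $\Phi_j(X)$. By lemma \ref{smooth},
\[
\Delta(E)=-\frac1\pi\im\int\frac{\Delta(y)\,\d y}{z-y}+O_p(\sqrt p).
\]
For $j=0$, the part of this Poisson integral over $|y|>2$ is at most $\max|H(\pm2)|=O_p(\sqrt p)$. The rest is $\Phi_0(X)$ by (\ref{SX}).

For $j=1$, the integral equals $h^{-1}\int_z^{z+i\infty}(G-m)\,\d z'$. Here $G-m=m(e^A-1)=mA+O(\Lambda^2)$, and $\Lambda^2$ has integral $O_p(t\kappa_*)$ along the ray. We claim that $\im\int mA_\pm\,\d z'$ is $O(h|H(\pm2)|)$. Above height $1$ this follows from (\ref{outer}) and $|m|\leq1/\im z'$. Below height $1$ write $m=\pm1+O(|z'\mp2|^{1/2})$. The constant $\pm1$ contributes a difference of two Poisson integrals of $hH\mathbf 1_{\pm y>2}$, and the remainder is integrable by (\ref{outer}). This proves the claim. What is left is
\[
h^{-1}\int_z^{z+i\infty}mA_0\,\d z'=\int_0^wS_X(u)\,\d u,
\]
by (\ref{SX}). Thus $\Delta(E)=\Phi_j(X)+O_p(\sqrt p)$ for both values of $j$.

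Next we compare $\Phi_j(X)$ with $\Phi_j(\xi)$. Let $\delta_1=\max(\delta,\sin\theta')\asymp\kappa_*$. Integrate $S_{X-\xi}(u)u^{j-1}$ along the real axis from $0$ to $\pm e^{-\delta_1}$, then along a circular arc of length $O(\kappa_*)$ to $e^{-\delta_1-i\theta'}$, and then radially to $w$. The first part is real. The second is $O_p(\sqrt p)$ by (\ref{bloch}) and its analogue for $\xi$. By proposition \ref{flow} and (\ref{geom}), the third has $L^p$ norm at most
\[
C\sqrt p\int_\delta^{\delta_1}\Big(\frac a{\kappa_*}+\frac t{a\kappa_*^2}\Big)^{1/12}\frac{\d a}a\leq C\sqrt p.
\]

Finally, adjoin an independent standard Gaussian $\xi_0$, and compare $\Phi_j(\xi)$ with
\[
\frac1\pi\sum_{1\leq k\leq\sin^2\theta/t}\frac{\xi_{k-j}}{\sqrt k}\sin k\theta.
\]
The difference is a centered Gaussian, so it suffices to bound its variance. We have $\sqrt{k-j}/k=k^{-1/2}+O(k^{-3/2})$, and by (\ref{geom})
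\[
\sum_{k\leq1/\delta}\frac{|w^k-e^{-ik\theta}|^2}k+\sum_{k>1/\delta}\frac{|w|^{2k}}k\leq C.
\]
If $\sin\theta\geq t^{1/3}$, the cutoffs $1/\delta$ and $\sin^2\theta/t$ are comparable, so the terms between them have bounded total variance. Otherwise both cutoffs are $O(t^{-1/3})$, and both truncated sums have variance at most $\sum_{k\leq Ct^{-1/3}}k\sin^2\theta\leq C$. This proves the theorem, with the sequence $(\xi_{k-j})_{k\geq1}$.
\end{proof}

\begin{proof}[Proof of theorem \ref{main}]
Apply theorem \ref{gauss} to $F_{\mu_\lambda}$ and to $F_{L_N}$. Use the same Gaussian sequence for both, and make the two models conditionally independent given that sequence. Let $h=n^{-1/2}$ and $t=h\sqrt p$; we may assume $t\leq1$. The matrix value of $h$ is comparable to this one and differs from it by $O(h^2)$. The two Gaussian sums have variance $O(\log(2/t))$, and their difference has bounded variance. Hence
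\[
F_{\mu_\lambda}(x)-F_{L_N}(x)=O_p(t),\qquad|x|\leq2.
\]
The cases $\theta=0,\pi$ show that both measures give mass $O_p(t)$ to the complement of $[-2,2]$. So the same bound holds for the supremum over $|x|>2$. These moment bounds imply (\ref{pointwise}).

For (\ref{uniform}), divide $[-2,2]$ into $O(\sqrt n)$ intervals of length at most $h$. By monotonicity, the supremum over one interval is at most the larger of the errors at its endpoints plus its $L_N$-mass. That mass is $O_p(t)$ by (\ref{mass}), and a union bound gives (\ref{uniform}).

In the Poissonized case, apply theorem \ref{gauss} conditionally on $n'=|\lambda|$. The Gaussian sequence is then independent of $n'$, and so is $L_N$. Put $a=|n'-n|/n$. The event $a>\frac12$ has probability at most $2e^{-cn}$, so it contributes $O_p(e^{-c/t^2})=O_p(t)$. Suppose that $a\leq\frac12$ and $|x|\leq3$, and put $\tilde x=x\sqrt{n/n'}$. The argument above and (\ref{mass}) bound the conditional $L^p$ norms of
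\[
F_{\mu_\lambda}(x)-F_{L_N}(\tilde x)\qquad\text{and}\qquad F_{L_N}(\tilde x)-F_{L_N}(x)
\]
by $Ct(1+a\sqrt{\log(2/t)})$ and $C(a+t)$ respectively. Both bounds are at most $C(a+t)$, and $a\mathbf 1_{a\leq1/2}=O_p(t)$. The mass outside $[-3,3]$ is again $O_p(t)$. We conclude as before.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor}]
Take $p=2$ in theorem \ref{gauss}. At fixed distinct interior points, the Gaussian sums have variances $\frac{1}{4\pi^2}\log n+O(1)$ and bounded covariances. This gives the first assertion. For the second, take $\beta=2$ in (\ref{uniform}) and use (\ref{CFLW}).
\end{proof}

\section{The largest atom}

In this section we prove theorem \ref{atom}. The jumps of $F_{L_N}$ have size $1/N$, so in any coupling the largest atom of $\mu_\lambda$ is at most $2d_K(\mu_\lambda,L_N)+1/N$. By (\ref{uniform}), only the lower bound on the atom remains. We show that a diagram with no large atom can be given one in many different places, at small cost in probability.

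Let $\ell=c_1\sqrt{\log n/n}$, where $c_1$ will be chosen later. The other constants below do not depend on $c_1$ once $n$ is large. For a box of $\lambda$, let $x$ be the abscissa of its lowest vertex, and put $\ell_+=(a_\square+1)\epsilon_1$ and $\ell_-=(l_\square+1)|\epsilon_2|$. Call the box \emph{good} if
\[
\ell/2\leq\ell_\pm\leq61\ell,\qquad\text{and}\qquad c\leq|G_\lambda(y+i\ell)|\leq C\ \text{ for all }y\in[x-\ell_-,x+\ell_+].
\]

We first show that there are at least $c/\ell$ good boxes, with probability tending to one. Place adjacent windows of length $20\ell$ in $[-1,1]$, and group them in disjoint consecutive triples. Call a window regular if its center $u$ satisfies $|A(u+i\ell)|\leq\frac1{10}$. By (\ref{LL}) with $p=2$, this fails with probability $O(h^2/\ell^2)=o(1)$. So with probability tending to one, at least half of the triples consist of regular windows.

The function $-\frac1\pi\arg G_\lambda$ is the Poisson integral of the indicator of $\{\omega_\lambda'=-1\}$, and $-\arg m(u+i\ell)\in[\pi/3,2\pi/3]$. At a regular center, each slope therefore has Poisson mass at least $0.3$, of which less than $0.07$ lies outside the window. Hence each slope occupies length at least $\ell/2$ in the window. In a regular triple, choose a rising edge of the profile meeting the first window and a falling edge meeting the third. They are the ends of the column and the row of a box. The stretch of profile between them, with both edges included, lies over $[x-\ell_-,x+\ell_+]$. Its rising and falling parts have horizontal lengths $\ell_+$ and $\ell_-$. Together with (\ref{harnack}), this shows that the box is good. Different triples give different boxes.

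Now fix a good box, in row $i$ and column $j$. Remove from $\lambda$ all boxes $(i',j')$ with $i'\geq i$ and $j'\geq j$. They form a translate of a diagram $\gamma$, say of size $k$, and they leave a diagram $\lambda^0$ with a local minimum at $x$. Put $R(z)=(z-x)G_{\lambda^0}(z)$. If we put back a subdiagram $\gamma'\subseteq\gamma$, then (\ref{addbox}) gives
\begin{equation}\label{factor}
G_{\lambda^0\cup\gamma'}(z)=R(z)\,G_{\gamma'}(z-x).
\end{equation}
The measure $\mu_\gamma$ is supported in $[-\ell_-,\ell_+]$. Taking $\gamma'=\gamma$, we see that $|R(y+i\ell)|\asymp\ell$ for $y\in[x-\ell_-,x+\ell_+]$.

By (\ref{KMK}), $R$ is a product of factors $(z-y_r)/(z-x_r)$, where each maximum $y_r$ of $\lambda^0$ is paired with the next minimum $x_r$ farther from $x$. No $y_r$ lies in $(x-\ell_-,x+\ell_+)$. For $y$ in this interval, each factor is positive at $y$ and has larger modulus at $y+i\ell$. Moreover, with the increasing function $\psi(a)=a/\sqrt{a^2+\ell^2}$, interlacing on each side of $x$ gives
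\[
\frac{R(x)}{|R(x+i\ell)|}=\prod_r\frac{\psi(|y_r-x|)}{\psi(|x_r-x|)}\geq\psi(\ell_-)\psi(\ell_+)\geq\frac15.
\]
Thus there are constants $c_2,C_2>0$ such that
\begin{equation}\label{Rbounds}
0<R\leq C_2\ell\ \text{ on }(x-\ell_-,x+\ell_+),\qquad\mu_{\lambda^0}(\{x\})=R(x)\geq c_2\ell.
\end{equation}

Put the boxes of $\gamma$ back one at a time. By Bayes' rule, the ratio of two consecutive Jack--Plancherel probabilities is the forward transition probability divided by the backward one. These are the residues of (\ref{KMK}) and (\ref{cotrans}). By (\ref{factor}), if $y_\square$ denotes the abscissa of the lowest vertex of a box,
\begin{equation}\label{surgery}
\PP_n(\lambda)=\binom nk\PP_{n-k}(\lambda^0)\,\PP_k(\gamma)\prod_{\square\in\lambda\setminus\lambda^0}R(y_\square)R(y_\square+\epsilon)
\leq\binom nk(C_2\ell)^{2k}\,\PP_{n-k}(\lambda^0)\,\PP_k(\gamma).
\end{equation}

Let $\mathcal B$ be the set of partitions of $n$ that have at least $c/\ell$ good boxes and no atom of mass $c_2\ell$ or more. Suppose that $\lambda\in\mathcal B$. Every atom $x'\neq x$ of $\mu_{\lambda^0}$ lies outside $[x-\ell_-,x+\ell_+]$. Since $\mu_\gamma$ is centered, (\ref{factor}) and Jensen's inequality give
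\[
\mu_\lambda(\{x'\})=\mu_{\lambda^0}(\{x'\})\,(x'-x)G_\gamma(x'-x)\geq\mu_{\lambda^0}(\{x'\}).
\]
By (\ref{Rbounds}), $x$ is therefore the only atom of $\mu_{\lambda^0}$ with mass at least $c_2\ell$. So the pair $(\lambda^0,\gamma)$ determines both $\lambda$ and the chosen box. Summing (\ref{surgery}) over $\lambda\in\mathcal B$ and its good boxes, we obtain
\[
\frac c\ell\,\PP_n(\mathcal B)\leq\sum_k\binom nk(C_2\ell)^{2k}\leq e^{C_2^2n\ell^2}=n^{C_2^2c_1^2}.
\]
With $c_1=1/(2C_2)$ this gives $\PP_n(\mathcal B)\leq C\ell\,n^{1/4}\to0$, which proves theorem \ref{atom}.

\end{document}
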